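\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\loc}{\hat\theta^{\mathrm{loc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\MSE}{MSE}

\begin{document}

\title{The Exact Price of Tuning in Personalized Federated Learning\\ with Known Clusters}
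\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalizing the distances between clients, their clusters, and a global center beats both local training and a single shared model, provided that the penalties match certain unknown variances. We determine the cost of not knowing these variances. In a hierarchical linear model with $k$ clusters, averaging the penalized solutions under a flat prior raises the prediction risk, summed over all clients, by at most $2(k+1)$ noise variances. The bound holds in finite samples, uniformly over designs and variances. It also holds for a stronger loss, which measures how much of the benefit of collaboration is lost. For that loss, $2(k+1)$ is the exact minimax value for every full-rank design with at least three contrasts per variance. The upper bound extends, as $2q$, to Gaussian linear mixed models with known noise and $q$ covariance parameters, and it has a version for fixed client parameters. Within a cluster, we further show that a square-root prior makes every client strictly better off than local training, however unbalanced the data. Tuning by restricted maximum likelihood has neither guarantee.
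\end{abstract}

\section{Introduction}

Federated learning lets phones, hospitals, and other data holders train models together while their records stay where they were collected. These clients differ from one another, so each usually wants a model of its own. A standard way to provide one is to penalize the distance between each personal model and a shared center \cite{hanzely,ditto}. When clients come with labels such as region or income bracket, one can add a center for each cluster and penalize its distance to the global center as well.

Lyu, Hanzely, and Kolar \cite{lyu} ask whether this clustered formulation provably improves on local training and on a single model, and whether it is optimal. They give a positive answer in a hierarchical linear model, with three qualifications. The local designs are orthogonal, the competitors are linear and unbiased, and the $k+1$ penalties equal the inverses of the true within-cluster and between-cluster variances. The last qualification matters most, because those variances describe how similar the clients are, and nobody knows that in advance. Penalties chosen from data make the estimator nonlinear, and the Gauss--Markov theorem no longer applies. The same obstacle is familiar in mixed models and small area estimation, where the effect of estimating variances in unbalanced designs has mainly been studied by asymptotic expansion and simulation.

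We give an exact finite-sample answer. The estimator averages the solutions of the penalized problem over all penalties, with weights proportional to the restricted likelihood. Its total prediction risk exceeds that of the perfectly tuned solution by at most $2(k+1)$ noise variances (Theorem~\ref{thm:main}). The bound does not depend on the number of clients, the dimension, the sample sizes, the designs, or the true variances. It also holds on a relative scale. With $n$ clients in dimension $d$, collaboration helps in $(n-1)d$ directions, and the fractions of the benefit that are lost in these directions sum to at most $2(k+1)$. On this scale no estimator, linear or not, has a smaller worst-case loss (Theorem~\ref{thm:minimax}).

The proof uses only that the possible covariance matrices form a convex set. It therefore gives a price of at most two per parameter for deeper hierarchies, overlapping clusterings, and unknown covariance matrices. It also gives an oracle inequality with leading constant one for arbitrary fixed client parameters.

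Finally, we ask whether each individual client gains by taking part. We prove that, within a cluster, the prior density $\sqrt a$ on the variance $a$ makes every client's error matrix strictly smaller than under local training, at a total price of at most three (Theorem~\ref{thm:each} and Corollary~\ref{cor:each}). In contrast, plugging in the restricted maximum likelihood estimate has an unbounded price and can harm the clients with the best data (Proposition~\ref{prop:reml}).

\subsection{Related work}

Our results connect personalized federated learning, variance component models, and shrinkage estimation.

The analyses of penalized personalization in \cite{ditto,lyu} use the true variances. Rates of convergence under bounded heterogeneity are studied in \cite{chen}, and rates that adapt to unknown task similarity in \cite{duan}. Empirical Bayes methods for federated learning appear in \cite{fedpop,ozkara}. Our concern is the exact additive cost of adaptation.

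With known variances, the penalized solution is the best linear unbiased predictor for any design \cite{henderson}. Approximations to the extra error caused by estimating the variances are given in \cite{kackar,prasad,das,datta}. Our estimator is a classical hierarchical Bayes rule \cite{lindley,harville,morris}, and the contribution is its analysis. Our relative loss is a matrix form of the relative savings loss of Efron and Morris \cite{efron}. For $N$ means with \emph{equal} sampling variances, they show that the James--Stein rule loses the fraction $2/N$. We show that the numerator is the same for unbalanced designs and adds up over variance components. An oracle inequality for an unknown covariance matrix, again with equal sampling variances, is in \cite{matsuda}.

For unequal variances, \cite{brown,maruyama} construct James--Stein-type and generalized Bayes rules that improve on local estimation on average over the random effects. Morris and Lysy \cite{morris} examine the flat prior on a hospital data set and find that it improves every component. Theorem~\ref{thm:each} gives such a guarantee for all designs at once, with a prior that does not depend on the design.

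Tuning by unbiased risk estimation is asymptotically optimal in the heteroscedastic one-way model \cite{xie}. Aggregation gives finite-sample oracle inequalities whose remainder involves the number or prior mass of the candidates \cite{leung,dalalyan}, and a constant remainder for an ordered one-parameter family \cite{bellec}. Those bounds concern the unweighted loss at fixed parameters and are not implied by ours. They do not identify a minimax constant or control the relative loss.

Two earlier ideas lie behind our main inequality. Stein \cite{stein} derived domination from a differential inequality for the marginal density. Hartigan \cite{hartigan} bounded the risk of the uniform prior on a convex set of \emph{means}. Lemma~\ref{lem:key} is a counterpart for convex sets of \emph{covariances}, and it contains Stein's superharmonicity condition as a limit.

\subsection{Notation}

We write $\|v\|$ for the Euclidean norm, $\|v\|_S^2=v^TSv$, and $\preceq$ for the positive semidefinite order. The column space of $S$ is $\col(S)$, and $\otimes$ is the Kronecker product. The indicator vector of a set $\cI$ is $1_{\cI}$. Gradients and divergences are taken with respect to the data.

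\section{Model Formulation}

There are $n$ clients, partitioned into known clusters $\cI_1,\dots,\cI_k$. Client $i$ observes
\begin{equation}\label{eq:data}
y_i=X_i\theta_i^*+\epsilon_i,\qquad \theta_i^*\in\RR^d,\qquad \epsilon_i\sim\cN(0,I).
\end{equation}
The designs are fixed and the noise vectors are independent. As in \cite{lyu}, the noise variances are known, and we have rescaled each client's data to make them one. We stack the data as $y=X\theta^*+\epsilon$ with $X=\diag(X_1,\dots,X_n)$. The hierarchical model draws cluster centers and then client parameters, independently at each stage:
\begin{equation}\label{eq:hlm}
\bar\theta_j^*\sim\cN(\bar\theta^*,a_0I_d),\qquad
\theta_i^*\mid\bar\theta_j^*\sim\cN(\bar\theta_j^*,a_jI_d),\quad i\in\cI_j .
\end{equation}
Both $\bar\theta^*\in\RR^d$ and $a=(a_0,\dots,a_k)\in[0,\infty)^{k+1}$ are unknown. For a given $a$, the estimator $\hat\theta_a$ of \cite{lyu} minimizes
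\begin{equation}\label{eq:objective}
F_a(\theta,w,\bar w)=\frac12\|y-X\theta\|^2+\sum_{j=1}^k\bigg(\frac{\|w_j-\bar w\|^2}{2a_0}+\sum_{i\in\cI_j}\frac{\|\theta_i-w_j\|^2}{2a_j}\bigg),
\end{equation}
where a zero variance means an equality constraint. Thus $\hat\theta_0$ is the single shared model. We write $\loc$ for local least squares, and call $\hat\theta_a$ the \emph{oracle} when $a$ is the true value.

It costs nothing to allow other covariance structures. Put $U=1_n\otimes I_d$.

\begin{assumption}\label{ass:family}
The set $\cA\subseteq\RR^q$ is convex with nonempty interior. The matrices $B_l$ are known and symmetric, and $C_a=\sum_la_lB_l\succeq0$ for all $a\in\cA$.
\end{assumption}

We write $\EE_a$ for expectation under \eqref{eq:data} with $\theta^*\sim\cN(U\bar\theta^*,C_a)$, and $\EE_{\theta^*}$ when $\theta^*$ is fixed. In this generality, $\hat\theta_a=U\bar w+Z_av$, where $Z_aZ_a^T=C_a$ and $(\bar w,v)$ minimizes $\|y-X(U\bar w+Z_av)\|^2+\|v\|^2$. If $X$ is rank deficient, we identify estimators with their fitted values.

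The \emph{multi-cluster model} \eqref{eq:hlm} is the case $q=k+1$, $\cA=[0,\infty)^{k+1}$, and
\[
B_0=\sum_{j=1}^k1_{\cI_j}1_{\cI_j}^T\otimes I_d,\qquad B_j=\diag(1_{\cI_j})\otimes I_d .
\]
The entries of $v$ are then $(w_j-\bar w)/\sqrt{a_0}$ and $(\theta_i-w_j)/\sqrt{a_j}$.

To remove the unknown mean, let the $N$ columns of $K$ be an orthonormal basis for the orthogonal complement of $\col(XU)$ in $\col(X)$. If every $X_i$ has rank $d$, then $N=(n-1)d$. Define
\[
z=K^Ty,\qquad G_l=K^TXB_lX^TK,\qquad \Sigma_a=I_N+\sum_la_lG_l,\qquad g_a(z)=-\Sigma_a^{-1}z .
\]
Then $\Sigma_a\succeq I$. Under $\EE_a$, the vector $z$ has the $\cN(0,\Sigma_a)$ density $p_a$, which is the restricted likelihood. Let
\[
\MSE_a(\tilde\theta)=\EE_a\big[X(\tilde\theta-\theta^*)(\tilde\theta-\theta^*)^TX^T\big].
\]
The next proposition is a standard mixed model computation.

\begin{proposition}\label{prop:canonical}
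We have $X\hat\theta_a=X\loc+Kg_a(z)$. If $X\tilde\theta=X\loc+K\delta(z)$ with $\delta$ square integrable, then
\begin{equation}\label{eq:mse}
\MSE_a(\tilde\theta)=\MSE_a(\loc)-K\Sigma_a^{-1/2}(I-J)\Sigma_a^{-1/2}K^T,
\end{equation}
where $J=J_a(\tilde\theta)=\Sigma_a^{1/2}\,\EE_a\big[(\delta-g_a)(\delta-g_a)^T\big]\,\Sigma_a^{1/2}$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:canonical}. \end{proof}

The oracle has $J=0$, so it saves $K\Sigma_a^{-1}K^T$ relative to local training. The eigenvalues of $J$ are the fractions of this saving that $\tilde\theta$ loses in $N$ directions. To measure their sum, let $P_0$ be the orthogonal projector onto $\col(XU)$. For any estimator, define the \emph{regret} by
\begin{equation}\label{eq:regret}
\|\theta\|_a^2=\|K^TX\theta\|_{\Sigma_a}^2+\|P_0X\theta\|^2,\qquad
\Reg_a(\tilde\theta)=\EE_a\|\tilde\theta-\hat\theta_a\|_a^2 .
\end{equation}
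Note that $\|\theta\|_a\ge\|X\theta\|$, with equality at $a=0$. For the estimators in Proposition~\ref{prop:canonical}, $\Reg_a=\tr J$, and the excess prediction risk over the oracle is $\tr(\Sigma_a^{-1}J)\le\Reg_a$. Local training has regret $N$.

\section{Algorithm and Risk Analysis}

We average over the penalties instead of selecting them. The analysis rests on one pointwise inequality for the averaged likelihood.

\subsection{Technical Preliminaries}

Let $\psi\ge0$ be a possibly improper prior density on $\cA$. Our main choice is $\psi\equiv1$, for which we take $\beta=0$ below.

\begin{assumption}\label{ass:prior}
We have $0<\int_\cA\psi(a)\det(\Sigma_a)^{-1/2}\,da<\infty$. For some $\beta\ge0$, the inequality $\psi((1-c)a+cb)\ge c^\beta\psi(b)$ holds for all $a,b\in\cA$ and $c\in(0,1)$.
\end{assumption}

For the flat prior, this says only that the posterior is proper. Define
\[
m(z)=\int_\cA p_b(z)\psi(b)\,db,\qquad g(z)=\nabla\log m(z).
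\]

\begin{lemma}\label{lem:key}
Suppose that Assumptions~\ref{ass:family} and~\ref{ass:prior} hold. For every $a\in\cA$, at every point of $\RR^N$,
\begin{equation}\label{eq:key}
\dv\big(\Sigma_a(g-g_a)\big)+g^T\Sigma_a(g-g_a)\le2(q+\beta).
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:key}. \end{proof}

The reason is geometric. The Ornstein--Uhlenbeck flow with stationary density $p_a$ moves each $p_b$ along the straight line from $b$ to $a$. It therefore maps the convex set $\cA$ into itself. Shrinking $\cA$ by a factor $c$ multiplies a flat density by only $c^{-q}$, which limits how fast $m$ can grow under the flow. The left side of \eqref{eq:key} measures this growth. The dimension of the data does not enter, and the matrices $G_l$ need not commute.

\subsection{Averaging over the Penalties}

Algorithm~\ref{alg:avg} defines the estimator, which is the posterior mean under the prior $d\bar\theta^*\,\psi(a)\,da$. In the multi-cluster model, the proof of Proposition~\ref{prop:canonical} shows that $p_a(z)$ is proportional to $\det(\Sigma_a)^{-1/2}\exp(-\min F_a)$. The weights and the solutions depend on the data only through the statistics sent in the first step.

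\begin{algorithm}[ht]
\caption{Penalty averaging}\label{alg:avg}
\begin{algorithmic}[1]
\STATE Each client $i$ sends $X_i^TX_i$ and $X_i^Ty_i$.
\STATE Form the weights $\pi(a\mid z)=p_a(z)\psi(a)/m(z)$ for $a\in\cA$.
\STATE Return to client $i$ its block of $\hat\theta^\psi=\int_\cA\hat\theta_a\,\pi(a\mid z)\,da$.
\end{algorithmic}
\end{algorithm}

We write $\hat\theta$ for $\hat\theta^\psi$ when $\psi\equiv1$. Since $\nabla p_a=g_ap_a$, Proposition~\ref{prop:canonical} gives
\begin{equation}\label{eq:tweedie}
X\hat\theta^\psi=X\loc+Kg(z).
\end{equation}
Three contrasts for each variance suffice to make the flat prior usable.

\begin{assumption}\label{ass:rank}
Every $X_i$ has rank $d$. The numbers $\nu_0=(k-1)d$ and $\nu_j=(|\cI_j|-1)d$, $j=1,\dots,k$, are all at least $3$.
\end{assumption}

\begin{proposition}\label{prop:proper}
In the multi-cluster model, Assumption~\ref{ass:rank} implies Assumption~\ref{ass:prior} for $\psi\equiv1$.
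\end{proposition}
\begin{proof} See Appendix~\ref{app:proper}. \end{proof}

\subsection{Risk Analysis}

We now state the main upper bound. It allows rank-deficient designs whenever the posterior is proper.

\begin{theorem}[Price of Tuning]\label{thm:main}
Suppose that Assumptions~\ref{ass:family} and~\ref{ass:prior} hold, and let $a\in\cA$.
\begin{enumerate}
\item For every fixed $\theta^*\in\RR^{nd}$,
\begin{equation}\label{eq:oracle}
\EE_{\theta^*}\|\hat\theta^\psi-\theta^*\|_a^2+\EE_{\theta^*}\|\hat\theta^\psi-\hat\theta_a\|_a^2
\le\EE_{\theta^*}\|\hat\theta_a-\theta^*\|_a^2+4(q+\beta).
\end{equation}
\item For every $\bar\theta^*$, we have $\Reg_a(\hat\theta^\psi)\le2(q+\beta)$.
\end{enumerate}
In particular, for the flat prior in the multi-cluster model,
\[
\EE_a\sum_{i=1}^n\|X_i(\hat\theta_i-\theta_i^*)\|^2\le\EE_a\sum_{i=1}^n\|X_i(\hat\theta_{a,i}-\theta_i^*)\|^2+2(k+1).
\]
\end{theorem}
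\begin{proof} See Appendix~\ref{app:main}. \end{proof}

For a sense of scale, the simulations in \cite{lyu} have $20$ clusters of $20$ clients in dimension $20$. With full-rank designs, local training has regret $7980$, while $\hat\theta$ has regret at most $42$. Averaged over directions, $\hat\theta$ keeps more than $99.4\%$ of the oracle's saving, whatever the variances.

Assumption~\ref{ass:family} also covers several overlapping clusterings, additional levels, and order constraints on the variances. Replacing $a_jI_d$ by an unknown $d\times d$ covariance matrix changes its contribution to the bound from $2$ to $d(d+1)$. Inequality \eqref{eq:oracle} can be averaged over any distribution of $\theta^*$, so it does not rely on Gaussian client parameters.

The next result compares $\hat\theta$ with the two baselines.

\begin{corollary}\label{cor:baselines}
Consider the multi-cluster model under Assumption~\ref{ass:rank}.
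\begin{enumerate}
\item For every fixed $\theta^*$,
\[
\EE_{\theta^*}\|X(\hat\theta-\theta^*)\|^2\le\EE_{\theta^*}\|X(\hat\theta_0-\theta^*)\|^2+4(k+1).
\]
\item For every fixed $\theta^*$ and every cluster $j$,
\[
\EE_{\theta^*}\sum_{i\in\cI_j}\|X_i^TX_i(\hat\theta_i-\theta_i^*)\|^2\le\EE_{\theta^*}\sum_{i\in\cI_j}\|X_i^TX_i(\loc_i-\theta_i^*)\|^2 .
\]
\item Suppose that each $X_i^TX_i$ is a multiple of $I_d$, and put $\kappa=2(k+1)/d$. For every $a$ and every client $i$,
\[
\EE_a\|\hat\theta_i-\theta_i^*\|^2\le(1-\kappa)\,\EE_a\|\hat\theta_{a,i}-\theta_i^*\|^2+\kappa\,\EE_a\|\loc_i-\theta_i^*\|^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix~\ref{app:baselines}. \end{proof}

The second part is Stein's superharmonicity argument \cite{stein}, recovered from \eqref{eq:key} by letting $a_j\to\infty$. The third part uses the designs of \cite{lyu}. There, each client keeps at least the fraction $1-\kappa$ of its oracle saving without any knowledge of the variances.

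\section{Minimax Optimality}

The constant in Theorem~\ref{thm:main} cannot be improved. This is true design by design, and the competitors may be nonlinear and biased.

\begin{theorem}[Exact Minimax Regret]\label{thm:minimax}
Consider the multi-cluster model. The infima below are over all estimators.
\begin{enumerate}
\item For every choice of clusters and designs that satisfies Assumption~\ref{ass:rank},
\[
\inf_{\tilde\theta}\ \sup_{\bar\theta^*,a}\ \Reg_a(\tilde\theta)=\sup_{\bar\theta^*,a}\ \Reg_a(\hat\theta)=2(k+1).
\]
\item If $X_i=I_d$ for all $i$, with $k\ge2$ and $d$ fixed, then as $\min_j|\cI_j|\to\infty$,
\[
\inf_{\tilde\theta}\ \sup_{\bar\theta^*,a}\ \EE_a\|X(\tilde\theta-\hat\theta_a)\|^2\ge(2-o(1))\,k .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:minimax}. \end{proof}

For the first part, we separate the scales of the noise, the within-cluster variances, and the between-cluster variance. Any design then splits into $k+1$ independent scale problems, each of which costs two. The second part shows that a price of two per cluster is needed for the unweighted loss as well.

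\section{Case Study: One Unknown Variance}

A bound on the total does not tell a particular client that it should take part. By \eqref{eq:mse}, no client loses, under any quadratic loss, if $J\preceq I$. We now establish this for arbitrary designs when there is one unknown variance.

\begin{theorem}[Improvement in Every Direction]\label{thm:each}
Let $q=1$, $\cA=[0,\infty)$, and $C_a=aB$ with $B\succeq0$, so that $\Sigma_a=I+aG$. Let $\psi(a)=a^\beta$, where $\beta\ge0$ and $\operatorname{rank}G>2+2\beta$. If
\[
0<s\le\frac{2+4\beta}{3+2\beta},
\]
then $\tilde\theta=(1-s)\loc+s\hat\theta^\psi$ satisfies $J_a(\tilde\theta)\prec I$ for all $a\ge0$. In particular, $\hat\theta^\psi$ itself has this property when $\beta\ge1/2$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:each}. \end{proof}

Applying the theorem to one cluster, with its center as the unknown mean, gives the following.

\begin{corollary}\label{cor:each}
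In model \eqref{eq:hlm}, suppose that the designs in cluster $j$ have rank $d$ and that $(|\cI_j|-1)d\ge4$. Let $\tilde\theta$ be the output of Algorithm~\ref{alg:avg} on this cluster alone, with $\psi(a_j)=\sqrt{a_j}$. For all values of the unknown parameters and all $i\in\cI_j$,
\[
\EE_a\big[(\tilde\theta_i-\theta_i^*)(\tilde\theta_i-\theta_i^*)^T\big]\prec(X_i^TX_i)^{-1},
\]
where the right side is the error matrix of local training. The regret relative to the oracle for this cluster alone is at most $3$.
\end{corollary}
\begin{proof}
Condition on $\bar\theta_j^*$. Then $B=I$ and $G$ has rank $(|\cI_j|-1)d>3$, so Theorems~\ref{thm:main} and~\ref{thm:each} apply with $\beta=1/2$. The kernel of $K^TX$ is $\col(U)$, which contains no nonzero vector supported on one client. Hence \eqref{eq:mse} gives a strict inequality for each client.
\end{proof}

For the flat prior, our result falls short in one direction. Since $\tr J\le2$, at most one eigenvalue of $J$ can exceed one. None does if the designs are orthogonal and $d\ge2$, by the proof of Corollary~\ref{cor:baselines}, or if the step is shortened to $s=2/3$. We have not ruled out this one direction for $s=1$ and general designs.

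\subsection{Limitations of Plug-in Estimators}

The usual alternative to averaging is to solve the penalized problem at the restricted maximum likelihood estimate. Let $\hat a$ be the smallest maximizer of $p_a(z)$. More clients do not give this method either of the guarantees above.

\begin{proposition}\label{prop:reml}
Consider one cluster with $d=1$ and any $n\ge3$. For every $T>0$, there are full-rank designs and a variance $a$ for which $\Reg_a(\hat\theta_{\hat a})>T$ and the first client has a larger mean squared error than under local training.
\end{proposition}
\begin{proof} See Appendix~\ref{app:reml}. \end{proof}

In the example, two clients have precise data and the others have very little. When the two happen to agree, the likelihood peaks at a small variance and the plug-in rule pools them too strongly.

\section{Conclusions and Future Directions}

Not knowing how similar the clients are costs exactly two units of minimax regret per penalty, and a flat prior on the variances attains this value. The upper bound applies to any convex family of covariance matrices with a proper posterior. Within a cluster, one further unit buys a strict improvement for every client.

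Several questions remain. We expect the flat prior to satisfy $J\preceq I$ whenever $q=1$, but have not proved it. For the estimator that pools all clusters, our guarantees under general designs concern the total risk and each cluster, rather than each client. We have also assumed known noise variances and exact evaluation of the integral in Algorithm~\ref{alg:avg}. It would be useful to know how much communication is needed to approximate that integral when $d\times d$ matrices are too large to send.

\appendix
\section{Missing Lemmas and Proofs}

Throughout, $P=P_0+KK^T$ is the orthogonal projector onto $\col(X)$, so that $X\loc=Py$.

\subsection{Proof of Proposition~\ref{prop:canonical}}\label{app:canonical}

Split the residual $y-X(U\bar w+Z_av)$ along $\col(XU)$, $\col(K)$, and $\col(X)^\perp$. The optimal $\bar w$ makes the first component zero, and the third is always $(I-P)y$. It remains to minimize $\|z-Vv\|^2+\|v\|^2$ with $V=K^TXZ_a$. This ridge problem has residual $(I+VV^T)^{-1}z=\Sigma_a^{-1}z$ and value $z^T\Sigma_a^{-1}z$. Hence $X\hat\theta_a=Py-K\Sigma_a^{-1}z$.

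For the second claim, $X(\tilde\theta-\theta^*)=P\epsilon+K\delta(z)$. The pair $(P\epsilon,z)$ is centered Gaussian with cross-covariance $K$, so $\EE_a[P\epsilon\mid z]=-Kg_a(z)$. Therefore
\[
\MSE_a(\tilde\theta)=P+K\,\EE_a\big[\delta\delta^T-\delta g_a^T-g_a\delta^T\big]K^T .
\]
Now use $\MSE_a(\loc)=P$ and $\EE_a[g_ag_a^T]=\Sigma_a^{-1}$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We have
\[
\nabla p_b=-\Sigma_b^{-1}z\,p_b,\qquad
\nabla^2p_b=\big(\Sigma_b^{-1}zz^T\Sigma_b^{-1}-\Sigma_b^{-1}\big)p_b .
\]
Since $\Sigma_b\succeq I$, their norms are at most $\|z\|p_b$ and $(1+\|z\|^2)p_b$. Also $p_b\le\det(\Sigma_b)^{-1/2}$. By Assumption~\ref{ass:prior}, $m$ can be differentiated twice under the integral, and $g$ and $\nabla g$ are continuous with polynomial growth.

Fix $a\in\cA$ and define $\cD f=\dv(\Sigma_a\nabla f+zf)$. Because $zp_b=-\Sigma_b\nabla p_b$,
\[
\cD p_b=\tr\big[(\Sigma_a-\Sigma_b)\nabla^2p_b\big].
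\]
For $c\in(0,1]$, put $b_c=(1-c)a+cb\in\cA$. The derivative of a Gaussian density $p$ with respect to its covariance, in the direction $S$, is $\frac12\tr(S\nabla^2p)$. Since $\Sigma_{b_c}-\Sigma_a=c(\Sigma_b-\Sigma_a)$, we obtain
\begin{equation}\label{eq:flow}
\frac{\partial}{\partial c}\,p_{b_c}=\frac12\tr\big[(\Sigma_b-\Sigma_a)\nabla^2p_{b_c}\big]=-\frac1{2c}\,\cD p_{b_c}.
\end{equation}

Fix $z$ and let $\varphi(c)=\int_\cA p_{b_c}(z)\psi(b)\,db$. The map $b\mapsto b_c$ sends $\cA$ into itself and has Jacobian $c^q$. Thus
\[
\varphi(c)\le c^{-\beta}\int_\cA p_{b_c}(z)\psi(b_c)\,db\le c^{-q-\beta}m(z),\qquad \varphi(1)=m(z).
\]
For $c\ge1/2$ we have $\Sigma_{b_c}\succeq\Sigma_b/2$. By the derivative bounds above, \eqref{eq:flow} is then at most $C\det(\Sigma_b)^{-1/2}$ in absolute value, where $C$ does not depend on $b$ or $c$. We may therefore take the left derivative of $\varphi$ at $1$ under the integral:
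\[
-\frac12\cD m(z)=\lim_{c\uparrow1}\frac{\varphi(1)-\varphi(c)}{1-c}
\ge m(z)\lim_{c\uparrow1}\frac{1-c^{-q-\beta}}{1-c}=-(q+\beta)\,m(z).
\]
Finally, $\Sigma_a\nabla m+zm=m\,\Sigma_a(g-g_a)$, so $\cD m/m$ is the left side of \eqref{eq:key}.

\subsection{Proof of Proposition~\ref{prop:proper}}\label{app:proper}

For $j\ge1$, let $H_j\theta\in\RR^{\nu_j}$ be a full set of orthonormal contrasts of $(\theta_i)_{i\in\cI_j}$, taken in each of the $d$ coordinates. Let $H_0\theta\in\RR^{\nu_0}$ be such contrasts of the $k$ cluster averages. Stack these maps into $H$. Both $H$ and $K^TX$ have $N$ rows and kernel $\col(U)$, so $K^TX=RH$ with $R$ invertible. Hence $z=RH\loc$.

Under \eqref{eq:hlm}, the within-cluster contrasts of $\theta^*$ are independent across clusters and independent of the cluster averages. The covariance of $H\loc$ is therefore
\begin{equation}\label{eq:blocks}
R^{-1}\Sigma_aR^{-T}=H(X^TX)^{-1}H^T+\diag\big(a_0I_{\nu_0}+E_a,\ a_1I_{\nu_1},\dots,a_kI_{\nu_k}\big),
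\end{equation}
where $0\preceq E_a\preceq(\max_{j\ge1}a_j)I$. The first term is positive definite. So, for some $c>0$,
\[
\det\Sigma_a\ge(\det R)^2\prod_{l=0}^k(c+a_l)^{\nu_l}.
\]
Since every $\nu_l\ge3$, the function $\det(\Sigma_a)^{-1/2}$ is integrable.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\theta^*$ and put $\eta=K^TX\theta^*$, so that $z\sim\cN(\eta,I)$. Take expectations in \eqref{eq:key} and apply Theorem~\ref{thm:stein} to the field $\Sigma_a(g-g_a)$. This gives
\[
\EE_{\theta^*}\big[(z+g-\eta)^T\Sigma_a(g-g_a)\big]\le2(q+\beta).
\]
Twice the expression in brackets equals
\[
\|z+g-\eta\|_{\Sigma_a}^2+\|g-g_a\|_{\Sigma_a}^2-\|z+g_a-\eta\|_{\Sigma_a}^2 .
\]
By \eqref{eq:tweedie} and Proposition~\ref{prop:canonical}, $K^TX\hat\theta^\psi=z+g$ and $K^TX\hat\theta_a=z+g_a$. Also $P_0X\hat\theta^\psi=P_0X\hat\theta_a=P_0y$. The first part now follows from \eqref{eq:regret}.

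For the second part, apply Theorem~\ref{thm:stein} to the same field with $z\sim\cN(0,\Sigma_a)$. The expected divergence is $-\EE_a[g_a^T\Sigma_a(g-g_a)]$. Thus \eqref{eq:key} gives
\[
\Reg_a(\hat\theta^\psi)=\EE_a\|g-g_a\|_{\Sigma_a}^2\le2(q+\beta).
\]
The last claim follows by taking traces in \eqref{e q:mse}, since $\Sigma_a\succeq I$.

\subsection{Proof of Corollary~\ref{cor:baselines}}\label{app:baselines}

The first part is \eqref{eq:oracle} at $a=0$.

For the second part, rewrite \eqref{eq:key} as
\[
\dv(\Sigma_ag)+g^T\Sigma_ag+z^Tg+N\le2q .
\]
Dividing by $a_j$ and letting $a_j\to\infty$ gives $\dv(G_jg)+g^TG_jg\le0$. The matrix $B_j$ is the projector onto cluster $j$, and
\[
B_jX^TX(\hat\theta-\theta^*)=B_jX^T\epsilon+B_jX^TKg .
\]
For $\loc$, only the first term is present. The part of $\epsilon$ orthogonal to $\col(K)$ is centered and independent of $z$. By Theorem~\ref{thm:stein}, the difference of the two risks is therefore
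\[
\EE_{\theta^*}\big[2(z-\eta)^TG_jg+g^TG_jg\big]=\EE_{\theta^*}\big[2\dv(G_jg)+g^TG_jg\big]\le-\EE_{\theta^*}[g^TG_jg]\le0 .
\]

For the third part, write $X_i=\tau_iQ_i$ with $Q_i^TQ_i=I_d$. We may take $K=\diag(Q_1,\dots,Q_n)(K_0\otimes I_d)$, where the columns of $K_0$ are an orthonormal basis of $(\tau_1,\dots,\tau_n)^\perp$. Every $\Sigma_b$ then commutes with $I\otimes O$ for every orthogonal $d\times d$ matrix $O$. These rotations preserve the law of $z$, and both $g$ and $g_a$ are equivariant under them. Hence $J$ commutes with all of them, which forces $J=J_0\otimes I_d$. Since $J\succeq0$ and $\tr J\le2q$, we get $J\preceq(2q/d)I=\kappa I$. By \eqref{eq:mse},
\[
\MSE_a(\hat\theta)\preceq(1-\kappa)\MSE_a(\hat\theta_a)+\kappa\MSE_a(\loc).
\]
Take the trace of the $i$th diagonal block and divide by $\tau_i^2$.

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

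The upper bound is Theorem~\ref{thm:main}. For the lower bounds, we compute the Bayes risk in a single scale problem, using the usual truncation of the invariant prior. We then reduce the model to independent problems of that kind.

\begin{lemma}\label{lem:scale}
Let $s$ have density proportional to $1/s$ on $[s_-,s_+]$, and let $\zeta\mid s\sim\cN(0,sI_\nu)$ with $\nu\ge3$. Let $\mathcal B=\inf_\delta\EE\big[s\|\delta(\zeta)+\zeta/s\|^2\big]$. Then $\liminf\mathcal B\ge2$ in each of the following limits:
\begin{enumerate}
\item $\nu$ is fixed, $[s_-,s_+]=[1/L,L]$, and $L\to\infty$;
\item $[s_-,s_+]=[1,1+\varepsilon]$ is fixed and $\nu\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S=\|\zeta\|^2$. Given $\zeta$, the variable $Y=S/s$ has the $\chi^2_\nu$ law conditioned on $W=[S/s_+,S/s_-]$. Let $\omega_r$ be the $\chi_r^2$ probability of $W$. The smallest posterior expected loss is
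\[
\EE[Y\mid\zeta]-\frac1{\EE[1/Y\mid\zeta]}=\nu\,\frac{\omega_{\nu+2}}{\omega_\nu}-(\nu-2)\frac{\omega_\nu}{\omega_{\nu-2}} .
\]
In the first limit, the endpoints of $W$ tend to $0$ and $\infty$ in probability. In the second, $W$ contains $[\nu-\nu^{3/4},\nu+\nu^{3/4}]$ with probability tending to one. On that event, chi-square tail bounds show that all three $\omega_r$ are $1-o(1/\nu)$. In both limits, the display is nonnegative and tends to $2$ in probability. Fatou's lemma completes the proof.
\end{proof}

\emph{First part.} Let $s_0,\dots,s_k$ be independent with the prior of Lemma~\ref{lem:scale} on $[1/L,L]$, and call their joint law $\Lambda$. For large $t$, set
\[
a_0=t^4s_0,\qquad a_j=t^2s_j\quad(j\ge1),\qquad \bar\theta^*\sim\cN(0,t^6I_d).
\]
With the contrasts of Appendix~\ref{app:proper}, define
\[
\zeta_0=t^{-2}H_0\loc,\qquad \zeta_j=t^{-1}H_j\loc,\qquad u=\frac1{nt^3}\sum_{i=1}^n\loc_i .
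\]
The pair $(\zeta,u)$ is an invertible function of $\loc$. The least squares residuals are independent of $(s,\zeta,u)$, so they cannot reduce the Bayes risk below. Given $s$, the pair $(\zeta,u)$ has a centered Gaussian density $f_{t,s}$. By \eqref{eq:blocks} and the choice of $\bar\theta^*$, its covariance converges, uniformly in $s$, to
\[
\diag(s_0I_{\nu_0},\dots,s_kI_{\nu_k},I_d).
\]

Write $z=R_t\zeta$, and let $\Gamma_{t,s}$ be the covariance of $\zeta$, so that $\Sigma_a=R_t\Gamma_{t,s}R_t^T$. For any estimator $\tilde\theta$, put $\delta=R_t^T(K^TX\tilde\theta-z)$. Then
\[
\|\tilde\theta-\hat\theta_a\|_a^2\ge\|K^TX\tilde\theta-z+\Sigma_a^{-1}z\|_{\Sigma_a}^2=\|\delta+\Gamma_{t,s}^{-1}\zeta\|_{\Gamma_{t,s}}^2 .
\]
For every $t$, the minimax regret is therefore at least
\[
\int\bigg(\min_{\delta\in\RR^N}\int\|\delta+\Gamma_{t,s}^{-1}\zeta\|_{\Gamma_{t,s}}^2\,f_{t,s}(\zeta,u)\,\Lambda(ds)\bigg)\,d\zeta\,du .
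\]
At each $(\zeta,u)$, the inner integral is a quadratic function of $\delta$. Its coefficients converge as $t\to\infty$, and the limit is strictly convex, so its minimum converges too. By Fatou's lemma, the minimax regret is at least the Bayes risk of the limiting problem. There the loss is $\sum_ls_l\|\delta_l+\zeta_l/s_l\|^2$, and $u$ and the pairs $(s_l,\zeta_l)$ are all independent. The Bayes risk is thus the sum of $k+1$ risks from Lemma~\ref{lem:scale}. Letting $L\to\infty$ gives $2(k+1)$.

\emph{Second part.} Use the prior on $[1,1+\varepsilon]$. For $j\ge1$, set $a_j=s_j-1$ and $\zeta_j=H_jy$, and keep the other definitions. Since $X=I$, the limiting covariance has the same form as before. The within-cluster contrasts separate from the other variables in \eqref{eq:objective}, which gives $H_j\hat\theta_a=\zeta_j-\zeta_j/s_j$. With $\delta_j=H_j\tilde\theta-\zeta_j$,
\[
\|\tilde\theta-\hat\theta_a\|^2\ge\frac1{1+\varepsilon}\sum_{j=1}^ks_j\|\delta_j+\zeta_j/s_j\|^2 .
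\]
Letting $t\to\infty$ as above bounds the minimax value below by $(1+\varepsilon)^{-1}$ times a sum of $k$ risks from Lemma~\ref{lem:scale}. Now let the cluster sizes tend to infinity, and then let $\varepsilon\to0$.

\subsection{Proof of Theorem~\ref{thm:each}}\label{app:each}

We reduce the claim to a comparison of two moments of a shrinkage ratio. We then add two Gaussian coordinates to absorb a weight, and obtain the comparison by integration by parts.

\emph{Step 1: reduction.} Choose $K$ so that $G=\diag(\mu_1,\dots,\mu_N)$, and fix the true value $a$. The variables $x_j=z_j/\sqrt{1+a\mu_j}$ are independent standard normals. Define
\[
r_j=\int_0^\infty\frac{1+a\mu_j}{1+b\mu_j}\,\pi(b\mid z)\,db .
\]
The estimator has $\delta=sg$, and the $j$th coordinate of $\Sigma_a^{1/2}(sg-g_a)$ is $x_j(1-sr_j)$. Each $r_j$ is even in every coordinate. So $J$ is diagonal, with
\[
J_{jj}=1-2s\,\EE[x_j^2r_j]+s^2\,\EE[x_j^2r_j^2].
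\]
It suffices to prove, for an arbitrary coordinate that we label $1$, that
\begin{equation}\label{eq:moments}
\EE[x_1^2r_1^2]<\frac{3+2\beta}{1+2\beta}\,\EE[x_1^2r_1].
\end{equation}
If $a\mu_1=0$, then $0<r_1\le1$ and \eqref{eq:moments} holds. Assume from now on that $a\mu_1>0$.

\emph{Step 2: two extra coordinates.} Put $t=b/a$ and
\[
\lambda_j=\frac{a\mu_j}{1+a\mu_j}\in[0,1),\qquad
\rho_j(t)=\frac{1+a\mu_j}{1+b\mu_j}=\frac1{1+\lambda_j(t-1)} .
\]
Weighting the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. Accordingly, add two independent standard normals $x_{N+1},x_{N+2}$, and set $\lambda_{N+1}=\lambda_{N+2}=\lambda_1$. On $\RR^{N+2}$, define
\[
\ell_t(x)=\prod_{j=1}^{N+2}\rho_j^{1/2}e^{(1-\rho_j)x_j^2/2},\qquad
M=\int_0^\infty\frac{t^\beta}{\rho_1}\,\ell_t\,dt,\qquad
M_1=\int_0^\infty t^\beta\ell_t\,dt .
\]
Let $\langle\cdot\rangle$ denote the average over $t$ with density $t^\beta\ell_t/(\rho_1M)$. This is the original posterior with $x_1^2$ replaced by $x_1^2+x_{N+1}^2+x_{N+2}^2$. Hence $r=M_1/M=\langle\rho_1\rangle$ satisfies
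\[
\EE r=\EE[x_1^2r_1],\qquad \EE r^2=\EE[x_1^2r_1^2].
\]

\emph{Step 3: two differential inequalities.} Let $\cL=\Delta-x^T\nabla$ on $\RR^{N+2}$. Using $(t-1)\lambda_j\rho_j=1-\rho_j$, direct differentiation gives
\[
\cL\ell_t=\sum_{j=1}^{N+2}(1-\rho_j)(1-\rho_jx_j^2)\,\ell_t=-2(t-1)\,\partial_t\ell_t .
\]
For $w(t)=t^\beta$ or $w(t)=t^\beta/\rho_1(t)$, integration by parts in $t$ yields
\[
\cL\int_0^\infty w\,\ell_t\,dt\le2\int_0^\infty\big((t-1)w\big)'\,\ell_t\,dt .
\]
Indeed, the boundary term at zero is $-2w(0)\ell_0\le0$. The term at infinity vanishes, because $tw\ell_t=O(t^{1+\beta-\operatorname{rank}(G)/2})$.

Put $\gamma=\beta/\lambda_1\ge\beta$. The function $\lambda\mapsto(t-1)/(1+\lambda(t-1))$ is nonincreasing on $[0,1]$. Comparing its values at $1$ and $\lambda_1$ gives $\beta(1-1/t)\le\gamma(1-\rho_1)$. Consequently,
\[
\big((t-1)t^\beta\big)'\le t^\beta\big[1+\gamma(1-\rho_1)\big],\qquad
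\Big(\frac{(t-1)t^\beta}{\rho_1}\Big)'\le\frac{t^\beta}{\rho_1}\big[1+(1+\gamma)(1-\rho_1)\big].
\]
Since $\langle\rho_1^2\rangle\ge r^2$, we conclude that
\begin{equation}\label{eq:two}
\frac{\cL M_1}{M}\le2r\big[1+\gamma(1-r)\big],\qquad
\frac{\cL M}{M}\le2\big[1+(1+\gamma)(1-r)\big].
\end{equation}

\emph{Step 4: integration by parts in $x$.} Consider the vector field
\[
V=\frac{M_1\nabla M}{M^2}+\frac{\nabla M_1}{M}.
\]
Every $\rho_j$ is bounded by $1/(1-\lambda_j)$, so $V$ and its derivative have polynomial growth. In $\dv V$, the two terms containing $\nabla M^T\nabla M_1$ cancel, leaving
\[
\dv V-x^TV=r\,\frac{\cL M}{M}+\frac{\cL M_1}{M}-2r\|\nabla\log M\|^2 .
\]
The left side has mean zero by Theorem~\ref{thm:stein}. With \eqref{eq:two}, this gives
\[
(3+2\gamma)\,\EE r-(1+2\gamma)\,\EE r^2\ge\EE\big[r\|\nabla\log M\|^2\big]>0 .
\]
The last inequality is strict because $M\to\infty$ as $|x_1|\to\infty$, so $M$ is not constant. The ratio $(3+2\gamma)/(1+2\gamma)$ decreases in $\gamma$, and $\gamma\ge\beta$. This proves \eqref{eq:moments}.

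\subsection{Proof of Proposition~\ref{prop:reml}}\label{app:reml}

Give each client one observation, with $X_1=X_2=1$ and $X_i=\varepsilon$ for $i\ge3$. Choose $K$ so that $G=K^TX^2K=\diag(\mu_1,\dots,\mu_{n-1})$ and the first column of $K$ is $(1,-1,0,\dots,0)^T/\sqrt2$. Then $\mu_1=1$. Every other column has the form $(h,h,v)$ with $2h+\varepsilon\sum_iv_i=0$, so $\mu_j\le n\varepsilon^2$ for $j\ge2$. Moreover, $KK^T=I-P_0$ gives
\[
\sum_{j\ge2}K_{1j}^2=\frac12-\frac1{2+(n-2)\varepsilon^2}\longrightarrow0\qquad\text{as }\varepsilon\to0 .
\]

Fix $a$, and realize the data as $z_j=x_j\sqrt{1+a\mu_j}$ with the same standard normals for all $\varepsilon$. The estimate $\hat a$ minimizes, over $b\ge0$,
\[
\log(1+b)+\frac{z_1^2}{1+b}+\sum_{j\ge2}\bigg(\log(1+b\mu_j)+\frac{z_j^2}{1+b\mu_j}\bigg).
\]
The last sum is nonnegative and converges to a constant, locally uniformly in $b$. The remaining part tends to infinity with $b$ and has a unique minimizer. Hence $1+\hat a\to\max\{1,z_1^2\}$ as $\varepsilon\to0$.

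Since $\hat a$ depends only on the squares $z_j^2$, the matrix $J$ is diagonal. The ratio $(1+a)/(1+\hat a)$ is at most $1+a$, so dominated convergence gives
\[
\lim_{\varepsilon\to0}J_{11}=\EE\Big[x_1^2\big(1-\min\{1+a,\,x_1^{-2}\}\big)^2\Big].
\]
By Fatou's lemma, this tends to infinity with $a$, because $\EE(x_1-1/x_1)^2=\infty$. Choose $a$ so that it exceeds $\max\{T,1\}$. For small $\varepsilon$, we then have $\Reg_a\ge J_{11}>T$. By \eqref{eq:mse}, the first client's mean squared error exceeds that of local training by
\[
\sum_jK_{1j}^2\,\frac{J_{jj}-1}{1+a\mu_j}\ge\frac{J_{11}-1}{2(1+a)}-\sum_{j\ge2}K_{1j}^2 ,
\]
which is positive for small $\varepsilon$.

\section{Useful Results}

\begin{theorem}[Gaussian integration by parts, \cite{stein}]\label{thm:stein}
Let $Z\sim\cN(\eta,\Sigma)$ with $\Sigma\succ0$. Let $V$ be a continuously differentiable vector field such that $V$ and its derivative have polynomial growth. Then
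\[
\EE\big[\dv V(Z)\big]=\EE\big[(Z-\eta)^T\Sigma^{-1}V(Z)\big].
\]
\end{theorem}

\end{document}
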